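# An exact penalty criterion for the MLE/MDL dichotomy in lossy compression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Madiman and Kontoyiannis proved that the lossy Minimum Description Length (MDL) estimator eventually finds the optimal model class if its penalty grows faster than $\log\log n$. Their sources are i.i.d. on a finite alphabet, with a unique and fully supported optimal reproduction distribution. We give a necessary and sufficient condition, in the form of an integral test, for penalties of regular growth and arbitrary nested models. It allows non-unique and boundary optima, sources with memory, and one abstract alphabet (two, for smooth parametric families). For smooth models the test becomes an explicit series. We also prove that the lossy maximum likelihood estimator itself overfits infinitely often.

**Contents**

1. Introduction
2. Selection Rules and Main Results
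3. Second-order behavior of lossy likelihood ratios
4. Three Examples: Critical Penalties
5. The Exact LML/LMDL Dichotomy
6. Conclusion

A. Proof of Theorem 2

## 1 Introduction

### 1.1 The Code Selection Problem

A source $\{X_n\}$ with marginal $P$ on an alphabet $A$ is to be reproduced in an alphabet $\hat A$. A measurable distortion function $\rho:A\times\hat A\to[0,\infty)$ and a level $D>0$ are fixed. The acceptable reproductions of $x_1^n$ form the ball

$$B(x_1^n,D)=\Big\{y_1^n:\ \sum_{i=1}^n\rho(x_i,y_i)\le nD\Big\}.$$

By the work of Kontoyiannis and Zhang [15], a distribution $Q$ on $\hat A$ may be regarded as a lossy code with idealized length $-\log Q^n(B(X_1^n,D))$. The lossy maximum likelihood (LML) estimator minimizes this length. The lossy MDL (LMDL) estimator first adds a charge for the complexity of $Q$.

Our starting point is the main theorem of Madiman and Kontoyiannis. Let $A=\hat A$ be finite, with $\min_y\rho(x,y)=0$ for all $x$, and put $D_{\max}=\min_yE\rho(X_1,y)$. Write $P\in\mathbb S(D)$ if $D<D_{\max}$, the optimal reproduction distribution $Q^*$ is unique, and both $P$ and $Q^*$ have full support.

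**Fact 1.** [17, Theorem 6] *Let the source be i.i.d. with $P\in\mathbb S(D)$. Take finitely many nested models, and charge $j\phi(n)$ for using the $j$th. If $\phi(n)=o(n)$ and $\phi(n)/\log\log n\to\infty$, then with probability one (w.p.1) the LMDL estimator eventually lies in the first model containing $Q^*$.*

The other half of the dichotomy says that without a penalty the estimator leaves a lower-dimensional model infinitely often (i.o.). In [17, Theorem 4] this is proved only for an approximation to the LML estimator, and under a non-singularity condition.

We determine where the boundary between the two behaviors lies. For smooth models, for example, the right model is eventually selected if and only if

$$\sum_n\frac{\phi(n)^{r/2}}{n}\,e^{-\phi(n)/\kappa}<\infty,\tag{1}$$

where $\kappa$ is an explicit eigenvalue and $r$ is its multiplicity. Our main result, Theorem 3, gives the corresponding criterion for arbitrary models.

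### 1.2 A Route to the Answer: Penalties and Integral Tests

Convergence of lossy estimators is known in great generality from Harrison [11] and Harrison and Kontoyiannis [12], but convergence does not decide which model is selected. On that question, Fact 1 is the strongest earlier result we know.

For ordinary likelihoods, penalties of order $\log\log n$ go back to Hannan and Quinn [10]; see Nishii [18] for misspecified families. Gassiat and van Handel [9] show that this order is minimal for general i.i.d. models, and they identify the iterated-logarithm constant under a condition on the local geometry of the models. Such a constant does not settle penalties at the critical value.

Critical cases are the subject of Kolmogorov's test [7] and its extensions to Euclidean and Hilbert norms [5, 6]. The series (1) has that classical form. Arbitrary models, however, lead to functions of Brownian motion that are neither quadratic nor homogeneous. For general space-time sets there are criteria in terms of capacities [1, 8]. We show that lossy likelihood ratios have a Lipschitz property, even at degenerate optima, and that this property yields a test involving only an ordinary integral.

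### 1.3 Outline

Section 2 states the results. Section 3 reduces the lossy likelihood ratio to a function of Brownian motion. Section 4 computes critical penalties in examples, and Section 5 proves the results on model selection. The integral test is proved in Appendix A.

## 2 Selection Rules and Main Results

### 2.1 Conventions and Notation

Logarithms are natural. We write $\ell(t)=\log\log t$, $\epsilon_n=\sqrt{\ell(n)/n}$ and $\mu f=\int f\,d\mu$. The $L^2(P)$ norm is $\|f\|$, and $\hat P_n$ is the empirical distribution of $X_1^n$. Constants $C$ may change from line to line.

Throughout, the source is stationary, $P$ is not degenerate, and the strong mixing coefficients are $O(n^{-4})$. This includes i.i.d. sources and functions of finite irreducible aperiodic Markov chains.

**Fact 2.** [Strong approximation; 16, Theorem 4] *Let $f:A\to\mathbb R^d$ satisfy $Pf=0$ and $P|f|^3<\infty$. Then $\Sigma(f)=\lim_n n\operatorname{Cov}(\hat P_nf)$ exists. On a suitable probability space there are a standard Brownian motion $W$ in $\mathbb R^d$ and a $\beta>0$ such that*

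$$\hat P_nf=\Sigma(f)^{1/2}W_n/n+O(n^{-1/2-\beta})\quad\text{w.p.1}.$$

In particular $\hat P_nf=O(\epsilon_n)$, by the law of the iterated logarithm (LIL).

For $\lambda\ge0$ set

$$h_{Q,\lambda}(x)=-\lambda D-\log\int e^{-\lambda\rho(x,y)}Q(dy),\qquad F_{\mu,Q}(\lambda)=\mu h_{Q,\lambda},\qquad R(\mu,Q)=\sup_{\lambda\ge0}F_{\mu,Q}(\lambda).$$

Then $R(P,Q)$ is the rate function of a memoryless codebook drawn from $Q$ [4]. The function $F_{\mu,Q}$ is concave and vanishes at $0$. The *tilted law* at $(x,\lambda)$ is the distribution of $Y$ proportional to $e^{-\lambda\rho(x,y)}Q(dy)$. Under it, $\rho(x,Y)$ has mean $D+\partial_\lambda h$ and variance $-\partial_\lambda^2h$. Its higher cumulants are the higher derivatives, up to sign.

### 2.2 Penalized lossy likelihoods

Fix a class $\mathcal Q$ of distributions on $\hat A$. The models are a finite or infinite sequence of arbitrary nonempty sets $L_1\subset L_2\subset\cdots\subset\mathcal Q$, with integer complexities $0\le k_1<k_2<\cdots$. Put

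$$R_j(\mu)=\inf_{Q\in L_j}R(\mu,Q),\qquad R^*=\inf_{Q\in\mathcal Q}R(P,Q),\qquad \Lambda_{n,j}=\inf_{Q\in L_j}\big[-\log Q^n(B(X_1^n,D))\big].$$

We assume that $R_j(P)=R^*$ for some $j$, and let $s$ be the least such index.

**Definition 1.** *Given a penalty $\phi(n)>0$, the LMDL order $\hat s_n$ is any minimizer over $j$ of $\Lambda_{n,j}+k_j\phi(n)$.*

Whenever an LMDL estimate of $Q$ exists, the index of the first model containing it is such a minimizer. Overfitting is governed by the statistic

$$T_n=\sup_{j>s}\frac{\Lambda_{n,s}-\Lambda_{n,j}}{k_j-k_s},$$

where an empty supremum is $0$.

**Definition 2.** *Write $c(t)=\phi(t)/t$. The penalty is regular if there are $a>0$ and $\alpha\in(0,1)$ such that, for large real $t$, $\phi(t)$ is nondecreasing, $\phi(t)\ge a\ell(t)$, and $t^\alpha c(t)$ is nonincreasing.*

For a regular penalty, $c$ is eventually continuous and strictly decreasing to $0$.

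**Definition 3.** *A margin function is a function $g\ge0$ on a ball $\{|z|\le\delta\}\subset\mathbb R^d$ such that, for some $K>0$,*

$$g(0)=0,\qquad |g(z)-g(z')|\le K\max(|z|,|z'|)\,|z-z'|.\tag{2}$$

*For a regular penalty and small $\delta$, let $N(z)$ solve $c(N(z))=g(z)$, and set*

$$I(g,\phi)=\int_{|z|\le\delta}N(z)^{d/2}\,e^{-N(z)|z|^2/2}\,dz.\tag{3}$$

*Where $g(z)=0$, we take $N(z)=\infty$ and the integrand to be $0$.*

The integrand is at most $C|z|^{-d}$, so the finiteness of $I$ does not depend on $\delta$. In our application, $g(z)$ is the rate gained by overfitting when the data deviate from $P$ by $z$. Thus $N(z)$ is the sample size at which that gain pays for the penalty.

### 2.3 Main Results

We work under either of two assumptions. Each comes with its own function $g$.

> (⋆) The distortion is bounded by some $\bar\rho$. The class $\mathcal Q$ is convex, and either $A$ is finite or $\mathcal Q$ is the convex hull of finitely many distributions. The rate $R^*$ is positive and is attained at some $Q^*\in\mathcal Q$. Some $Q^\circ\in\mathcal Q$ satisfies $E[\operatorname{ess\,inf}_{Y\sim Q^\circ}\rho(X_1,Y)]<D$.

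**Remark 1.** Let $\hat A$ be finite, let $\mathcal Q$ be the whole simplex, and let $\rho$ be bounded with $\min_y\rho(x,y)=0$. Then (⋆) holds for every $A$, every $P$ and every $D\in(0,D_{\max})$. Indeed, we may take $Q^\circ$ uniform, $R(P,\cdot)$ is lower semicontinuous, and $F_{P,Q}(\lambda)\ge\lambda(D_{\max}-D)-\lambda^2\bar\rho^2/2$.

Under (⋆), Lemma 2 below shows that $F_{P,Q^*}$ has a unique maximizer $\lambda^*>0$. Put $h^*=h_{Q^*,\lambda^*}$ and

$$f_Q^{(i)}(x)=\frac{\int\rho(x,y)^ie^{-\lambda^*\rho(x,y)}Q(dy)}{\int e^{-\lambda^*\rho(x,y)}Q^*(dy)}\quad(i=0,1,2),\qquad f_Q=f_Q^{(0)}-1.$$

As $Q$ ranges over $\mathcal Q$, these functions span a finite-dimensional space. Let $V$ be a finite-dimensional space of bounded measurable functions containing them, their pairwise products, and $h^*$. After deleting a $P$-null set from $A$, $\|\cdot\|$ is a norm on $V$. Choose an orthonormal basis $1,e_1,\dots,e_d$, enlarging $V$ if needed so that $d\ge1$. For small $z\in\mathbb R^d$, $P_z=(1+z\cdot e)P$ is a probability measure. With $\Sigma=\Sigma(e)$, define

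$$g_0(z)=\sup_{j>s}\frac{R_s(P_z)-R_j(P_z)}{k_j-k_s},\qquad g(z)=g_0(\Sigma^{1/2}z).\tag{4}$$

For an i.i.d. source, $\Sigma$ is the identity. For finite $A$ we may take $V$ to consist of all functions, and then $z$ is simply a coordinate on the source simplex.

> (⋆⋆) $\mathcal Q=\{Q_\theta:\theta\in\Theta\}$ with $\Theta\subset\mathbb R^d$ compact, and $h_{\theta,\lambda}(x):=h_{Q_\theta,\lambda}(x)$ is continuous in $\theta$. The rate $R(P,Q_\theta)$ has a unique minimizer $\theta^*$, which is interior, and $F_{P,Q_{\theta^*}}$ is maximized at some $\lambda^*>0$. On a fixed neighborhood of $(\theta^*,\lambda^*)$, $h$ is $C^4$, and $h$ and its derivatives up to order four are bounded by a function $M(x)$ with $PM^3<\infty$. Finally, with derivatives evaluated at $(\theta^*,\lambda^*)$, put
> $$v=-P\partial_\lambda^2h,\qquad b=P\nabla_\theta\partial_\lambda h,\qquad G=P\nabla^2_\theta h.$$
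> Then $v>0$, and $H=G+bb^T/v$ is positive definite.

Here both alphabets are arbitrary, $\rho$ may be unbounded, and we regard models as subsets of $\Theta$. Put $\sigma=\nabla_\theta h+(b/v)\partial_\lambda h$ at $(\theta^*,\lambda^*)$, and $\Sigma=\Sigma(\sigma)$. Let $\Delta_j(w)$ be the distance from $\theta^*+w$ to $L_j$ in the norm $|u|_H=(u^THu)^{1/2}$. Define

$$g_0(w)=\sup_{j>s}\frac{\Delta_s(w)^2-\Delta_j(w)^2}{2(k_j-k_s)},\qquad g(z)=g_0(H^{-1}\Sigma^{1/2}z).\tag{5}$$

The first two theorems supply the ingredients of the criterion.

**Theorem 1.** [Approximation of Lossy Likelihood Ratios] *Under (⋆) or (⋆⋆), $g$ is a margin function, and w.p.1:*

1. *$\sup_{j\ge s}\big|\Lambda_{n,j}-nR_j(\hat P_n)-\frac12\log n\big|=O(1)$;*
2. *$R_s(\hat P_n)\to R^*$, and $\liminf_nR_j(\hat P_n)>R^*$ for $j<s$;*
3. *on a suitable probability space, $T_n=ng(W_n/n)+O(1)$, where $W$ is a standard Brownian motion.*

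**Theorem 2.** [Integral Test] *Let $g$ be a margin function and $\phi$ a regular penalty. Then w.p.1,*

$$\limsup_{n\to\infty}\big[ng(W_n/n)-\phi(n)\big]=\begin{cases}-\infty&\text{if }I(g,\phi)<\infty,\\+\infty&\text{if }I(g,\phi)=\infty.\end{cases}$$

Since both alternatives are infinite, the bounded error in Theorem 1 is harmless. This gives the main result.

**Theorem 3.** [Exact Criterion for the LMDL Estimator] *Assume (⋆) or (⋆⋆), and let $\phi$ be regular.*

1. *If $I(g,\phi)<\infty$, then $\hat s_n=s$ eventually w.p.1.*
2. *If $I(g,\phi)=\infty$, then $\hat s_n>s$ i.o. w.p.1.*

*The same holds for the pseudo-LMDL order, defined with $nR_j(\hat P_n)$ in place of $\Lambda_{n,j}$.*

There is also one constant that works for all choices of models. Under (⋆), let $X\sim P$ and, given $X$, let $Y$ have the tilted law of $Q^*$ at $(X,\lambda^*)$. Set

$$\bar\kappa=\frac{\operatorname{Var}\rho(X,Y)}{E\operatorname{Var}(\rho(X,Y)\mid X)}.$$

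**Theorem 4.** [A Sufficient Constant] *Assume (⋆) and $Q^*\in L_j$. Let $\phi(n)=o(n)$ be any penalty with $\liminf\phi(n)/\ell(n)>\bar\kappa\|\Sigma\|_{\rm op}$. Then $s\le\hat s_n\le j$ eventually w.p.1.*

**Remark 2.** Theorem 4 contains Fact 1, and Section 4.1 shows that its constant can be attained. It also covers the models $L_j=\{Q:|\operatorname{supp}Q|\le j\}$ on a finite $\hat A$. There LMDL finds the least number of reproduction letters needed to achieve $R^*$, a problem that the full-support hypothesis of Fact 1 excludes.

Next assume (⋆⋆), with finitely many models. Suppose that near $\theta^*$ each $L_j$, $j\ge s$, is a submanifold through $\theta^*$ (possibly a point), with tangent space $\mathcal T_j$. Let $E_j$ be the $H$-orthogonal complement of $\mathcal T_s$ in $\mathcal T_j$, and put

$$\kappa_j=\frac1{k_j-k_s}\max_{0\ne u\in E_j}\frac{u^T\Sigma u}{u^THu},\qquad\kappa=\max_{j>s}\kappa_j,\tag{6}$$

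with $\kappa_j=0$ if $E_j=\{0\}$. Let $r_j$ be the dimension of the eigenspace on which the first maximum is attained, and let $r=\max\{r_j:\kappa_j=\kappa\}$.

**Theorem 5.** [Smooth Models] *Suppose these submanifolds are $C^2$, $\kappa>0$, and $\phi$ is regular. If the series (1) converges, then $\hat s_n=s$ eventually w.p.1. Otherwise $\hat s_n>s$ i.o. w.p.1. In particular, the penalty*

$$\phi(n)=\kappa\,(\log\log n+\gamma\log\log\log n)$$

*is consistent if and only if $\gamma>1+r/2$.*

The last theorem completes the dichotomy in the original setting of [17].

**Theorem 6.** [Overfitting by the LML Estimator] *Let the source be i.i.d. with $P\in\mathbb S(D)$. Let $L$ be a subset of the simplex that near $Q^*$ is a $C^1$ submanifold through $Q^*$. Suppose that either its codimension is at least two, or its codimension is one and the map $P\mapsto Q^*$ has non-singular derivative. Then w.p.1, for infinitely many $n$, no maximizer of $Q^n(B(X_1^n,D))$ over the simplex lies in $L$.*

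## 3 Second-order behavior of lossy likelihood ratios

### 3.1 Uniform Estimates

The first lemma is a form of the ball estimate of Yang and Zhang [20]. We include the proof to make its uniformity clear.

**Lemma 1.** *For every string and every $Q$, $-\log Q^n(B(X_1^n,D))\ge nR(\hat P_n,Q)$. Suppose also that $F=F_{\hat P_n,Q}$ is maximized at $\lambda$, that $\lambda$ and $|F''(\lambda)|$ lie in $[1/C,C]$, and that the tilted third absolute central moments of $\rho(X_i,Y)$ have average at most $C$. Then for $n\ge n_0(C)$,*

$$\big|-\log Q^n(B(X_1^n,D))-nR(\hat P_n,Q)-\tfrac12\log n\big|\le C'(C).$$

*Proof.* Fix the string. For any $\lambda\ge0$, draw independent $Y_i$ from the tilted laws at $(X_i,\lambda)$, and put $S=\sum_i(\rho(X_i,Y_i)-D)$. A change of measure gives

$$Q^n(B(X_1^n,D))=e^{-nF(\lambda)}E\big[e^{\lambda S}1_{\{S\le0\}}\big],$$

which proves the first claim.

At the maximizer, $S$ has mean $0$ and variance $n|F''(\lambda)|$. By the Berry–Esseen theorem, the probability of any interval is within $C_1/\sqrt n$ of its normal approximation. Hence each unit interval has probability at most $C_2/\sqrt n$. Also $\Pr(-C_3\le S\le0)\ge1/\sqrt n$ for a suitable $C_3$ and large $n$. The expectation therefore lies between $e^{-\lambda C_3}/\sqrt n$ and $C_2/((1-e^{-\lambda})\sqrt n)$. □

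For the rest of this subsection assume (⋆). The moment interpretation of the derivatives of $F=F_{\mu,Q}$ gives

$$|F''|\le\bar\rho^2,\qquad|F'''|\le\bar\rho|F''|,\qquad\text{and hence}\quad|F''(\lambda)|\le e^{\bar\rho|\lambda-\lambda'|}|F''(\lambda')|.\tag{7}$$

The next lemma is the usual optimality condition of rate-distortion theory [3], stated for a convex class. Its use in pathwise bounds is familiar from [14].

**Lemma 2.** *$F_{P,Q^*}$ has a unique maximizer $\lambda^*\in(0,\infty)$, and $F_{P,Q^*}''(\lambda^*)<0$. Moreover $Pf_Q\le0$ for all $Q\in\mathcal Q$.*

*Proof.* The condition on $Q^\circ$ says that $F'_{P,Q^\circ}$ has a negative limit, so $F_{P,Q^\circ}(\lambda)\to-\infty$. Fix $\eta\in(0,1)$ and put $Q_u=(1-u)Q^*+uQ^\circ$ for $u\in[\eta,1]$. The function $F_{P,Q_u}(\lambda)$ is convex in $u$, concave in $\lambda$, and at most $F_{P,Q^\circ}(\lambda)+\log(1/\eta)$. We may thus restrict $\lambda$ to a compact interval, and the minimax theorem gives $\lambda_\eta$ with

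$$F_{P,Q_u}(\lambda_\eta)\ge R^*\quad\text{for all }u\in[\eta,1].$$

Taking $u=1$ shows that $\lambda_\eta$ is bounded. Taking $u=\eta\to0$ yields a limit point $\lambda^*$ with $F_{P,Q^*}(\lambda^*)=R^*$.

As $R^*>0$, we have $\lambda^*>0$ and $F_{P,Q^*}$ is not affine. By (7), its second derivative is negative everywhere. By the implicit function theorem, $R(P,(1-u)Q^*+uQ)$ then has derivative $-Pf_Q$ at $u=0$. This derivative is nonnegative because $Q^*$ is optimal. □

Write $\mathcal E(\mu,Q)=R(\mu,Q)-\mu h^*$. The following lemma replaces smoothness of the map $P\mapsto Q^*$, which may fail under (⋆).

**Lemma 3.** *For each $K\ge1$ there are $C,\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, let $\mu,\nu$ be probability measures with $|\mu e|,|\nu e|\le\epsilon$, and let $Q\in\mathcal Q$ satisfy $\mathcal E(\mu,Q)\le K\epsilon^2$. Then:*

*(a) $|F''_{\nu,Q}|\ge1/C$ on $[0,2\lambda^*]$, and $F_{\nu,Q}$ is maximized within $C\epsilon\le\lambda^*/2$ of $\lambda^*$.*

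*(b) $|\mathcal E(\mu,Q)-\mathcal E(\nu,Q)|\le C\epsilon|\mu e-\nu e|+C\epsilon^3$. The last term can be dropped if $\mu$ and $\nu$ are both of the form $P_z$.*

*Proof.* All norms on $V$ are equivalent, and $|\mu f-\nu f|\le|\mu e-\nu e|\,\|f\|$ for $f\in V$.

The functions $1+f_Q$ are uniformly bounded above and away from $0$. So $-\log(1+f_Q)\ge-f_Q+\eta f_Q^2$ for some fixed $\eta>0$. Since $f_Q,f_Q^2\in V$ and $Pf_Q\le0$, for small $\epsilon$ we obtain

$$K\epsilon^2\ge F_{\mu,Q}(\lambda^*)-\mu h^*=-\mu\log(1+f_Q)\ge-\epsilon\|f_Q\|+\tfrac\eta2\|f_Q\|^2.$$

It follows that

$$\sup|f_Q|=O(\epsilon),\qquad R(\mu,Q)-F_{\mu,Q}(\lambda^*)=O(\epsilon^2).\tag{8}$$

Evaluating $F_{\mu,Q}$ at $\lambda^*\pm\epsilon$, and using (7) and (8), gives $F'_{\mu,Q}(\lambda^*)=O(\epsilon)$. Now

$$F'_{\nu,Q}(\lambda^*)=\nu\Big(\frac{f_Q^{(1)}}{1+f_Q}\Big)-D=Pf_Q^{(1)}-D+O(\epsilon),$$

and the same holds with $\mu$ in place of $\nu$. So $F=F_{\nu,Q}$ also satisfies $F'(\lambda^*)=O(\epsilon)$. In addition, $F(\lambda^*)=\nu h^*+O(\epsilon)=R^*+O(\epsilon)$. Since $F(0)=0$, for small $\epsilon$ we have

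$$\int_0^{\lambda^*}\lambda|F''(\lambda)|\,d\lambda=F(\lambda^*)-\lambda^*F'(\lambda^*)\ge R^*/2.$$

By (7), $|F''|$ is therefore bounded below on $[0,2\lambda^*]$. Together with $F'(\lambda^*)=O(\epsilon)$, this proves (a).

Part (a) applies to $\mu$ as well. Both suprema in (b) may thus be restricted to $\lambda=\lambda^*+t$ with $|t|\le C\epsilon$. On this range, uniformly on $A$,

$$h_{Q,\lambda}-h^*=-tD-f_Q+tf_Q^{(1)}-\tfrac{t^2}2f_Q^{(2)}+\tfrac12\big(f_Q-tf_Q^{(1)}\big)^2+O(\epsilon^3).$$

The explicit terms form an element of $V$ with norm $O(\epsilon)$. Integrating against $\mu-\nu$ gives the bound in (b). For $\mu=P_z$ and $\nu=P_{z'}$, use instead the Cauchy–Schwarz bound $|(P_z-P_{z'})(h_{Q,\lambda}-h^*)|\le|z-z'|\,\|h_{Q,\lambda}-h^*\|$. □

### 3.2 Reduction to Brownian Motion

*Proof of Theorem 1 under (⋆).* Put $\mathcal E_j(\mu)=R_j(\mu)-\mu h^*$. Let $j\ge s$, let $\epsilon$ be small, and let $|\mu e|,|\nu e|\le\epsilon$.

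Some $Q\in L_j$ has $\mathcal E(P,Q)\le\epsilon^2$. So Lemma 3(b) gives $\mathcal E_j(\mu),\mathcal E_j(\nu)\le K_0\epsilon^2$, with $K_0$ independent of $j$. Apply the lemma again, with $K=K_0+1$, to near-minimizers for $\mu$ and for $\nu$. This gives, uniformly in $j\ge s$,

$$|\mathcal E_j(\mu)-\mathcal E_j(\nu)|\le C\epsilon|\mu e-\nu e|+C\epsilon^3.\tag{9}$$

For $\mu=P_z$ and $\nu=P_{z'}$ the last term is absent. Taking $\epsilon=\max(|z|,|z'|)$ shows that $g_0$, and hence $g$, satisfies (2).

Let $z_n=\hat P_ne$, which is $O(\epsilon_n)$ by Fact 2. The measures $\hat P_n$ and $P_{z_n}$ agree on $V$. So (9) yields, uniformly in $j\ge s$,

$$R_j(\hat P_n)=R_j(P_{z_n})+O(\epsilon_n^3),\qquad\mathcal E_j(\hat P_n)=O(\epsilon_n^2).\tag{10}$$

In particular $R_s(\hat P_n)\to R^*$.

Now fix a small $\epsilon$, take $n$ so large that $|z_n|\le\epsilon$, and call $Q$ *good* if $\mathcal E(\hat P_n,Q)\le\epsilon^2$. By Lemma 3(a), the two-sided estimate of Lemma 1 holds uniformly over good $Q$. Every other $Q$ has idealized length at least $n\hat P_nh^*+n\epsilon^2$. By (10), for large $n$ such $Q$ affect neither $\Lambda_{n,j}$ nor $R_j(\hat P_n)$, for any $j\ge s$. This proves part 1.

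By Lemma 3(b), a good $Q$ has $R(P,Q)\le R^*+C\epsilon^2$. For $\epsilon$ small enough, no $L_j$ with $j<s$ contains such a $Q$. This proves part 2.

Finally, part 1 and (10) give $T_n=ng_0(z_n)+O(1)$. By Fact 2 and (2), replacing $z_n$ by $\Sigma^{1/2}W_n/n$ costs $O(n\epsilon_nn^{-1/2-\beta})=o(1)$. This proves part 3. □

*Proof of Theorem 1 under (⋆⋆).* We localize as in Wald [19], and then reduce to distances as in Chernoff [2].

For each $\theta\ne\theta^*$ choose $\lambda$ with $Ph_{\theta,\lambda}>R^*$. Since $h\ge-\lambda D$, monotone convergence gives a neighborhood $U$ of $\theta$ with $P\inf_{\theta'\in U}h_{\theta',\lambda}>R^*$. By compactness and the ergodic theorem, for each $\delta_0>0$ there is an $\eta>0$ such that

$$\inf_{|\theta-\theta^*|\ge\delta_0}R(\mu,Q_\theta)\ge R^*+\eta\tag{11}$$

holds for $\mu=P$, and eventually w.p.1 for $\mu=\hat P_n$.

By concavity in $\lambda$ and the implicit function theorem, $R(P,Q_\theta)$ is differentiable near $\theta^*$. Optimality then gives $P\partial_\lambda h=0$ and $P\nabla_\theta h=0$ at $(\theta^*,\lambda^*)$. Continuity and (11) also show that $j\ge s$ exactly when $\theta^*$ lies in the closure of $L_j$.

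Put $\zeta_n=\hat P_n\nabla_\theta h$ and $\zeta_n'=\hat P_n\partial_\lambda h$ at $(\theta^*,\lambda^*)$. By Fact 2 these are $O(\epsilon_n)$, and the empirical second derivatives are within $O(\epsilon_n)$ of their means. The empirical third derivatives are locally bounded by $\hat P_nM\to PM$. Thus

$$\hat P_nh_{\theta^*+u,\lambda^*+t}=\hat P_nh_{\theta^*,\lambda^*}+\zeta_n\cdot u+\zeta_n't+\tfrac12u^TGu+t\,b\cdot u-\tfrac12vt^2+O\big((|u|+|t|+\epsilon_n)^3\big).$$

On a fixed small neighborhood, the second $t$-derivative of the left side is eventually at most $-v/2$. Its first $t$-derivative at $t=0$ is $O(|u|+\epsilon_n)$. So for $|u|\le\delta_0$, with $\delta_0$ small, the maximizing $t$ is $O(|u|+\epsilon_n)$. Maximizing over $t$ and completing the square gives

$$R(\hat P_n,Q_{\theta^*+u})=a_n+\tfrac12|u-w_n|_H^2+O\big((|u|+\epsilon_n)^3\big),$$

where $w_n=-H^{-1}\hat P_n\sigma=O(\epsilon_n)$, and $a_n\to R^*$ does not depend on $u$.

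For small $\delta_0$, the right side is at least $a_n+|u|_H^2/8-C\epsilon_n^2$. In view of (11), for $j\ge s$ the infima defining $R_j(\hat P_n)$ and $\Delta_j(w_n)$ may both be restricted to $|u|=O(\epsilon_n)$. Hence, uniformly in $j\ge s$,

$$R_j(\hat P_n)=a_n+\tfrac12\Delta_j(w_n)^2+O(\epsilon_n^3).\tag{12}$$

Part 2 follows from (11) and (12).

The tilted fourth central moments are at most $M+3M^2$, whose empirical mean is bounded. So the two-sided estimate of Lemma 1 applies uniformly for $|u|\le\delta_0$. The remaining parameters are excluded by (11) and the first claim of that lemma. This proves part 1.

For $j\ge s$, the functions $\Delta_j$ vanish at $0$ and are $1$-Lipschitz for $|\cdot|_H$, which gives (2). Finally $T_n=ng_0(w_n)+O(1)$, and part 3 follows as before from Fact 2, applied to $-\sigma$. □

**Remark 3.** In both proofs, $T_n$ is within $O(1)$ of a continuous function of a sample mean. Almost sure conclusions therefore transfer back to the original probability space, and no measurability of the models is needed.

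## 4 Three Examples: Critical Penalties

In these examples the source is i.i.d., there are two models, and $k_j=j$.

### 4.1 Bernoulli codes

**Example 1.** Take a Bernoulli($p$) source, Hamming distortion, $D<\min(p,1-p)$, and $Q_\theta=$ Bernoulli($\theta$). Then $\theta^*=q=(p-D)/(1-2D)$ and $e^{-\lambda^*}=D/(1-D)$. Assumption (⋆⋆) holds by Lemma 4 below. Differentiating $h$ gives

$$G=\frac{(1-2D)^2}{p(1-p)},\qquad v=\frac{D(1-D)q(1-q)}{p(1-p)},\qquad b=-\frac{D(1-D)(1-2p)}{p(1-p)},$$

$$H=\frac{(1-2D)^2}{q(1-q)},\qquad\sigma(x)=-\frac{(1-2D)(x-p)}{q(1-q)}.$$

For $L_1=\{q\}$ and $L_2=[0,1]$, Theorem 5 applies with $r=1$ and

$$\kappa=\frac{p(1-p)}{q(1-q)}.\tag{13}$$

This equals $D(1-D)/v=\bar\kappa$, so the constant in Theorem 4 is attained. It tends to the Hannan–Quinn value $1$ as $D\to0$, and to infinity as $p\downarrow D$.

Now fix $D<1/2$ and take $L_1=\{0\}\cup\{2^{-i}:i\ge1\}$. The sources with $q=2^{-i}$ have unbounded $\kappa$. Suppose a regular penalty satisfies $\phi(n)\le C\ell(n)$ along a subsequence. By monotonicity, the corresponding partial sums of (1) are at least a constant times $(\log n)^{1-C/\kappa}$. So the penalty fails whenever $\kappa>C$.

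It follows that a regular penalty is consistent for all these sources if and only if $\phi(n)/\ell(n)\to\infty$. The growth condition of Fact 1 is thus unnecessary for any one source, but it is necessary for a penalty that must serve all sources.

**Remark 4.** Formula (61) of [17] would suggest $\kappa=1$. That formula evaluates the empirical rate at the slope $\lambda^*$ of the true source. Maximizing over the slope produces the factor (13), without changing the order of magnitude used there.

### 4.2 Gaussian codes

**Example 2.** Take $P=N(0,1)$, squared error, $D<1$, and $Q_\theta=N(0,\theta)$ with $\theta\in[0,1]$. Here

$$h_{\theta,\lambda}(x)=-\lambda D+\tfrac12\log(1+2\lambda\theta)+\frac{\lambda x^2}{1+2\lambda\theta}.$$

The point $\theta^*=1-D$, $\lambda^*=1/(2D)$ is a saddle point of $Ph$, and $\theta^*$ is the unique minimizer of $Ph_{\theta,\lambda^*}$. At this point $\partial_\theta h=(1-x^2)/2$, $\partial_\lambda h=D^2(x^2-1)$, $G=1/2$, $b=-D^2$ and $v=2D^2(1-D^2)$. So (⋆⋆) holds with $M(x)=C(1+x^2)$, and

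$$H=\frac1{2(1-D^2)},\qquad\Sigma=\frac1{2(1-D^2)^2}.$$

Take $L_1=\{1-D\}$ and $L_2=[0,1]$. The penalty $(\log\log n+\gamma\log\log\log n)/(1-D^2)$ is then consistent exactly when $\gamma>3/2$. For this family, [17] treats only the pseudo-estimators.

### 4.3 A sparse model

**Example 3.** Return to the Bernoulli source, with $\kappa$ as in (13). Fix $\gamma>1$ and put $u_i=e^{-i^\gamma}$. Let $L_1=\{q\}$, and let $L_2$ consist of $q$ and the points $q+H^{-1}\Sigma^{1/2}u_i$ for large $i$. Then

$$g(z)=\kappa\sup_i(zu_i-u_i^2/2)_+=:\vartheta(z)z^2/2.$$

We have $\vartheta\le\kappa$ everywhere. For $M>1$, we have $\vartheta\le2\kappa/M$ outside $\bigcup_i[u_i/2,Mu_i]$. For small $\eta>0$, we have $\vartheta\ge\kappa(1-\eta^2)$ on $[u_i,(1+\eta)u_i]$.

Take $\phi=a\ell$, so that $Nz^2/2=a\ell(N)/\vartheta$. For small $z>0$ this gives $\ell(N)\ge\ell(1/z)$, with asymptotic equality where $\vartheta$ is bounded below. The integrand of (3) is therefore at most $C_\eta z^{-1}(\log(1/z))^{-(1-\eta)a/\vartheta}$. For large $M$, the complement of the intervals contributes a finite amount. Since $\eta$ is arbitrary, the $i$th interval contributes $i^{-a\gamma/\kappa+o(1)}$.

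By Theorem 3, the penalty $a\log\log n$ is consistent for $a>\kappa/\gamma$ and inconsistent for $a<\kappa/\gamma$. The model approaches $q$ from the same direction for every $\gamma$. Thus limiting directions alone cannot determine the critical penalty of a general model.

## 5 The Exact LML/LMDL Dichotomy

### 5.1 Arbitrary models

Let $\phi(n)=o(n)$. By Lemma 1 and Theorem 1, for $j<s$ the difference $\Lambda_{n,j}-\Lambda_{n,s}$ is eventually at least a positive multiple of $n$. So $\hat s_n\ge s$ eventually w.p.1. From then on, however ties are broken,

$$T_n<\phi(n)\ \Rightarrow\ \hat s_n=s,\qquad T_n>\phi(n)\ \Rightarrow\ \hat s_n>s.\tag{14}$$

*Proof of Theorem 3.* By Theorems 1 and 2, $\limsup(T_n-\phi(n))$ is $-\infty$ if $I$ is finite and $+\infty$ otherwise. Now apply (14). Replacing $\Lambda_{n,j}$ by $nR_j(\hat P_n)$ changes $T_n$ by $O(1)$ and leaves the argument for $j<s$ intact. □

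*Proof of Theorem 4.* For $Q\in\mathcal Q$, Jensen's inequality and Lemma 2 give

$$P_z\log\frac{1+f_Q}{1+z\cdot e}\le\log P(1+f_Q)\le0.$$

Therefore, uniformly in $Q$,

$$\mathcal E(P_z,Q)\ge-P_z\log(1+f_Q)\ge-P_z\log(1+z\cdot e)=-\tfrac12|z|^2+O(|z|^3).$$

Let $m(x)=E[\rho(X,Y)\mid X=x]$ and $v=E\operatorname{Var}(\rho(X,Y)\mid X)$. By Lemma 2, $v>0$, and $\bar\kappa=1+\operatorname{Var}_P(m)/v$. At $\lambda^*$, the function $F_{P_z,Q^*}$ has first derivative $P[(z\cdot e)m]$ and second derivative $-v+O(|z|)$. Hence

$$\mathcal E(P_z,Q^*)=\frac{(P[(z\cdot e)m])^2}{2v}+O(|z|^3)\le\frac{\operatorname{Var}_P(m)}{2v}|z|^2+O(|z|^3).$$

Combining these two bounds with (10) and part 1 of Theorem 1, we get

$$\sup_{i>j}(\Lambda_{n,j}-\Lambda_{n,i})\le\tfrac12\bar\kappa\,n|z_n|^2+O(1)\le(\bar\kappa\|\Sigma\|_{\rm op}+o(1))\,\ell(n).$$

The last step uses Fact 2 and the LIL. The right side is eventually less than $\phi(n)$, so no $i>j$ is selected. □

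### 5.2 Smooth models

*Proof of Theorem 5.* For a $C^2$ submanifold, $\Delta_j(w)$ is within $O(|w|^2)$ of the $H$-distance from $w$ to $\mathcal T_j$. Let $\Pi_j$ be the $H$-orthogonal projection onto $E_j$. By Pythagoras' theorem,

$$g(z)=\max_{j>s}q_j(z)+O(|z|^3),\qquad q_j(z)=\frac{|\Pi_jH^{-1}\Sigma^{1/2}z|_H^2}{2(k_j-k_s)}.\tag{15}$$

If $(u_i)$ is an $H$-orthonormal basis of $E_j$, the numerator equals $\sum_i(u_i^T\Sigma^{1/2}z)^2$. Its nonzero eigenvalues are those of the matrix $(u_i^T\Sigma u_l)$. So when $\kappa_j>0$, the form $2q_j$ has top eigenvalue $\kappa_j$ with multiplicity $r_j$. When $\kappa_j=0$ it vanishes.

By the LIL, $T_n=\max_jnq_j(W_n/n)+O(1)$. It therefore suffices to apply Theorem 2 to each nonzero $q_j$.

Let $\xi$ be a standard normal vector, and let $t_k$ be the grid (17) of Appendix A. By Lemma A.1, $I(q_j,\phi)$ is finite if and only if $\sum_k\Pr(q_j(\xi)\ge\phi(t_k))$ is. (The restriction to $|z|\le\delta$ changes these terms by a summable amount.) Conditioning on the coordinates outside the top eigenspace gives the standard estimate

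$$\Pr(q_j(\xi)\ge u)\asymp u^{r_j/2-1}e^{-u/\kappa_j}\qquad(u\to\infty).$$

The right side is eventually decreasing, and $\int_{t_k}^{t_{k+1}}\ell(t)\,dt/t\asymp1$. So the sum is finite if and only if

$$\int^\infty\frac{\ell(t)}t\,\phi(t)^{r_j/2-1}e^{-\phi(t)/\kappa_j}\,dt<\infty.$$

Here $\ell(t)$ may be replaced by $\phi(t)$. Indeed, they are comparable where $\phi\le3\kappa_j\ell$, and elsewhere both integrands are $O(t^{-1}(\log t)^{-2})$. This gives (1) with $(\kappa_j,r_j)$ in place of $(\kappa,r)$. All these series converge exactly when the one for $(\kappa,r)$ does. Now apply (14).

For the displayed penalty, the terms of (1) are of order $\ell(n)^{r/2-\gamma}/(n\log n)$, which gives the last assertion. □

### 5.3 The unpenalized estimator

**Lemma 4.** *If $P\in\mathbb S(D)$, then the simplex, in affine coordinates, satisfies (⋆⋆). Moreover, $\operatorname{Var}_P(u\cdot\sigma)=u^THu$ whenever $b\cdot u=0$.*

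*Proof.* By Remark 1 and Lemma 2, only the positivity of $H$ needs checking in (⋆⋆). The function $f_u=f_{Q_{\theta^*+u}}$ is linear in $u$, and $h_{\theta^*+u,\lambda^*}=h^*-\log(1+f_u)$. Hence

$$u^THu=\|f_u\|^2+\frac{(b\cdot u)^2}v,\qquad u\cdot\sigma=-f_u+\frac{b\cdot u}v\,\partial_\lambda h.\tag{16}$$

Suppose $u^THu=0$ for some $u\ne0$. Then $f_u=0$ and $b\cdot u=0$. For $Q=Q_{\theta^*+tu}$ with $t$ small, it follows that $F_{P,Q}(\lambda^*)=R^*$ and $F'_{P,Q}(\lambda^*)=Pf_Q^{(1)}-D$. The latter is affine in $t$, vanishes at $t=0$, and has slope $b\cdot u=0$. Thus $R(P,Q)=R^*$, contradicting uniqueness.

Lemma 2, applied in the directions $\pm u$, gives $Pf_u=0$. The last claim now follows from (16). □

*Proof of Theorem 6.* Take $L_1=L$, let $L_2$ be the simplex, and let $k_j=j$. For a $C^1$ submanifold, (15) holds with error $o(|z|^2)$. Use Theorem 1, the LIL for $|W_n|$, and the scalar LIL along a top eigenvector of $q_2$. These give

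$$\limsup_{n\to\infty}\frac{\Lambda_{n,1}-\Lambda_{n,2}}{\ell(n)}=\kappa\quad\text{w.p.1}.$$

It remains to show that $\kappa>0$. If $\dim E_2\ge2$, then some nonzero $u\in E_2$ has $b\cdot u=0$, and Lemma 4 gives $\kappa\ge1$.

In the other case, apply the implicit function theorem to the saddle-point equations $\nabla_{\theta,\lambda}\,\mu h_{\theta,\lambda}=0$. It shows that the derivative of $P\mapsto\theta^*$ in the direction $\dot\mu$ is $-H^{-1}\dot\mu\sigma$. If this derivative is onto, then $u\cdot\sigma$ is nonconstant for every $u\ne0$. So $\Sigma$ is positive definite, and $\kappa>0$. □

## 6 Conclusion

For a regular penalty, lossy MDL either settles on the optimal model or overfits infinitely often, and the integral (3) decides which. The criterion covers every finite-alphabet i.i.d. source at every distortion level in $(0,D_{\max})$, with no smoothness assumption on the models. For smooth models, the critical constant depends on the source and can be arbitrarily large.

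Two restrictions remain. The codebooks are memoryless, so for a source with memory $R^*$ is the best rate within that class. Also, when both alphabets are infinite we treat only finite-dimensional classes of reproduction distributions.

## A Proof of Theorem 2

We use the grid of Erdős [7]. A first-passage estimate handles convergence, and a second-moment estimate handles divergence.

### A.1 Part 1: From the integral to a series

Write $Z_t=W_t/t$, whose density is $p_t(z)=(t/2\pi)^{d/2}e^{-t|z|^2/2}$. Thus $I$ is a constant multiple of $\int p_{N(z)}(z)\,dz$. Choose a large integer $t_0$, depending only on $d$, $K$ and $\phi$, and set

$$\ell_k=\ell(t_k),\qquad t_{k+1}=t_k+\lceil t_k/\ell_k\rceil.\tag{17}$$

Then $1/(2\ell_k)\le\log(t_{k+1}/t_k)\le2/\ell_k$. For fixed $m\ge1$, we have $t_{k+m}-t_k\sim mt_k/\ell_k$ and $\ell_{k+m}\sim\ell_k$. Shrink $\delta$ so that $N>t_0$ on the ball, and define

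$$S_k=\{|z|\le\delta:g(z)\ge c(t_k)\}=\{N\le t_k\},\qquad S_k'=S_k\cap\{t_k|z|^2\le5\ell_k\}.$$

Regularity of $\phi$ has two consequences. First, $g(z)\le K|z|^2$, so with $a_0=a/K$,

$$t|z|^2\ge a_0\ell(t)\quad\text{whenever }t\ge N(z).\tag{18}$$

Second, for fixed $m$ and large $k$, $c(t_{k+m})\le c(t_k)(1-\alpha m/(2\ell_k))$. Hence for every $M>0$ there is an $m$ such that

$$c(t_{k+m})\le c(t_k)-M/t_k\quad\text{for all large }k.\tag{19}$$

**Lemma A.1.** *For each fixed integer $m$, of either sign, the quantities*

$$I,\qquad\sum_k\Pr(Z_{t_k}\in S_k),\qquad\sum_{k\ge|m|}\Pr(Z_{t_k}\in S'_{k+m})$$

*are all finite or all infinite.*

*Proof.* On $S'_{k+m}$ the densities $p_{t_k}$ and $p_{t_{k+m}}$ are comparable, uniformly in $k$. So we may take $m=0$.

By (18), $p_t(z)$ decreases in $t$ for $t\ge N(z)$. Also, for $z\in S_k$,

$$p_{t_{k+1}}(z)/p_{t_k}(z)\le e^{d/\ell_k-a_0/2}\le e^{-a_0/4}.$$

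Summing the geometric series and integrating shows that the second quantity is at most $CI$. The third is at most the second.

Now suppose $I=\infty$. Where $N|z|^2>4\ell(N)$, we have $N\ge|z|^{-2}$, and so

$$p_N(z)\le C|z|^{-d}e^{-N|z|^2/3}\le C|z|^{-d}(\log|z|^{-2})^{-4/3}.$$

This is integrable. The integral over $\{N|z|^2\le4\ell(N)\}$ is therefore infinite. For $z$ in this set, take $k$ with $t_{k-1}<N\le t_k$. Then $t_k-N\le2N/\ell(N)$, so $(t_k-N)|z|^2\le8$. It follows that $z\in S_k'$ and $p_{t_k}(z)\ge e^{-4}p_N(z)$. Hence the third quantity is infinite. □

### A.2 Part 2: Convergence

Suppose $I<\infty$ and fix $M>0$. Let $A_k$ be the event that some integer $n\in(t_{k-1},t_k]$ satisfies

$$n|Z_n|^2\le3\ell(n),\qquad g(Z_n)\ge c(n)-M/n.$$

Let $\tau$ be the first such $n$. Given the past at time $\tau$, Markov's inequality shows that $|W_{t_k}-W_\tau|^2\le2d(t_k-t_{k-1})$ with probability at least $1/2$. On that event,

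$$|Z_{t_k}-Z_\tau|\le\frac{|W_{t_k}-W_\tau|}{t_k}+\Big(1-\frac\tau{t_k}\Big)|Z_\tau|\le\frac C{\sqrt{t_k\ell_k}}.$$

For large $k$, both $Z_\tau$ and $Z_{t_k}$ then have norm at most $2\sqrt{\ell_k/t_k}$. So (2) gives $g(Z_{t_k})\ge c(t_k)-M'/t_k$ for a constant $M'$. By (19), $Z_{t_k}\in S'_{k+m}$ for a fixed $m$. Thus, for large $k$,

$$\Pr(A_k)\le2\Pr(Z_{t_k}\in S'_{k+m}).$$

By Lemma A.1 and the Borel–Cantelli lemma, only finitely many $A_k$ occur. The LIL gives $n|Z_n|^2\le3\ell(n)$ eventually. Hence $ng(Z_n)-\phi(n)<-M$ eventually w.p.1, and $M$ was arbitrary.

### A.3 Part 3: Divergence

**Fact 3.** [Kochen–Stone; 13] *If $\sum_k\Pr(G_k)=\infty$, then*

$$\Pr(G_k\text{ i.o.})\ge\limsup_{n}\frac{\big(\sum_{k\le n}\Pr(G_k)\big)^2}{\sum_{j,k\le n}\Pr(G_j\cap G_k)}.$$

Suppose $I=\infty$. Fix $M>0$, choose $m$ as in (19), and for large $k$ put

$$G_k=\{Z_{t_k}\in S'_{k-m}\},\qquad U_k=\sqrt{t_k}\,Z_{t_k}.$$

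By Lemma A.1, $\sum_k\Pr(G_k)=\infty$. By (18) and (19), on $G_k$ we have

$$t_kg(Z_{t_k})\ge\phi(t_k)+M,\qquad a_0\ell_k\le|U_k|^2\le6\ell_k.\tag{20}$$

For $j<k$, the vectors $U_j$ and $U_k$ are standard normal, with correlation $\omega=\sqrt{t_j/t_k}$. We treat two kinds of pairs separately.

*Distant pairs: $\omega\le1/\ell_k$.* The joint density of $(U_j,U_k)$ at $(u,u')$, divided by the product of the marginal densities, is at most

$$(1-\omega^2)^{-d/2}\exp\Big(\frac{\omega|u||u'|}{1-\omega^2}\Big).$$

By (20) this is bounded on $G_j\cap G_k$. Hence

$$\Pr(G_j\cap G_k)\le C\Pr(G_j)\Pr(G_k).\tag{21}$$

*Close pairs: $\omega>1/\ell_k$.* Here $t_j>t_k/\ell_k^2$, so $\ell_j\ge\ell_k/2$. Since $\log(t_k/t_j)\ge(k-j)/(2\ell_k)$, we also have $k-j\le4\ell_k\log\ell_k\le\ell_k^2$, and

$$(1-\omega)\ell_k\ge\tfrac18\min(\ell_k,k-j)\ge\tfrac18\sqrt{k-j}.$$

The probabilities of $G_j$ and $G_k$ need not be comparable, so we condition on whichever vector has the smaller norm. Write $U_k=\omega U_j+\sqrt{1-\omega^2}\,\xi$, with $\xi$ standard normal and independent of $U_j$. On $G_j\cap\{|U_k|\ge|U_j|\}$,

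$$|\xi|^2\ge\frac{1-\omega}{1+\omega}|U_j|^2\ge\frac{a_0}{32}\sqrt{k-j}.$$

The pair $(U_j,U_k)$ is exchangeable, so the same argument applies to $G_k\cap\{|U_j|\ge|U_k|\}$. Therefore

$$\Pr(G_j\cap G_k)\le\big(\Pr(G_j)+\Pr(G_k)\big)\Pr\Big(|\xi|^2\ge\frac{a_0}{32}\sqrt{k-j}\Big).\tag{22}$$

The last factor is summable over $k-j$.

By (21) and (22), the denominator in Fact 3 is at most $C(\sum_{k\le n}\Pr(G_k))^2+C\sum_{k\le n}\Pr(G_k)$. So $G_k$ occurs i.o. with positive probability. By (20), the event $\{ng(Z_n)\ge\phi(n)+M\text{ i.o.}\}$ also has positive probability. This event is invariant under finite permutations of the increments $W_n-W_{n-1}$, so it has probability one by the Hewitt–Savage law. As $M$ was arbitrary, the proof is complete. □
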